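\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\begin{document}
\title{The Sample Complexity of Coarse-Grained Identification\\ for Low-Order MIMO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tu, Boczar, Packard, and Recht bounded the number of noisy experiments needed to identify a scalar system in the $\Hinf$-norm. They suggested that low rank structure should reduce the factor $n^2$ incurred with $n$ inputs and $n$ outputs. We determine how far this factor can be reduced. Consider plants of order at most $k\ge2$ whose transfer matrix is analytic and bounded by a known $M\ge32\eps$ outside the disc of radius $1-1/\tau$, with $\tau\ge4$. Experiments are sufficiently long, have unit input energy, and have white Gaussian output noise of level $\sigma\ge\eps$. We prove that the minimax number of experiments for $\Hinf$ error $\eps$ is, up to logarithmic factors,
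\[
\frac{\sigma^2}{\eps^2}\left(\tau n^{3/2}+\min\{k,\tau\}\,n^2\right).
\]
For low-order plants with long memory, the exponent of $n$ thus drops from $2$ to $3/2$ and no further. The gain requires adaptively chosen inputs: fixed designs need order $\sigma^2\tau n^2/\eps^2$ experiments even for second-order plants. It also requires low order: for $k\ge\tau$, knowing that the transfer matrix has rank one saves at most logarithmic factors.
\end{abstract}

\section{Introduction}

Robust synthesis starts from a nominal model and a bound on its $\Hinf$ error. When both must come from data, the number of experiments is a large part of the cost of the design. Tu, Boczar, Packard, and Recht~\cite{tu17} showed that a stable single-input single-output (SISO) plant with memory $\tau$ can be identified to error $\eps$ from $\widetilde O(\sigma^2\tau/\eps^2)$ unit-energy experiments, by fitting a finite impulse response (FIR) model. They also proved a matching lower bound for FIR plants and fixed inputs.

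Their paper ends with a proposal for multi-input multi-output (MIMO) plants. With $n$ inputs and $n$ outputs the cost grows by a factor $n^2$, and they expected that structure such as low rank would reduce it. Their analogy was compressed sensing, where the cost is the number of parameters times a logarithm. The dynamics of a plant of order $k$ have $O(kn)$ parameters, so one might hope for a factor $n$.

We show that for low-order plants with long memory the correct factor is $n^{3/2}$. The reason is that most of the experiments go to \emph{finding} the resonances of the plant. A resonance may sit at any of about $\tau$ frequencies and be driven by any of $n$ inputs, so a typical candidate receives a $1/(\tau n)$ share of the input energy. Its output direction is also unknown, and detecting a vector of unknown direction in $\R^n$ takes a signal-to-noise energy ratio of $\sqrt n$. We prove that no feedback strategy avoids the product of these three costs. We then give a procedure that attains it on all low-order plants, with no assumption on pole separation or Hankel singular values.

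\subsection{Sample complexity bounds for low-order MIMO identification}

Let $G(z)=\sum_{t\ge0}g_tz^{-t}$ with $g_t\in\R^{d\times n}$, so that $G$ has $n$ inputs and $d$ outputs. We write $\norm{\cdot}$ for the operator norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{G}_\infty=\sup_{\abs z=1}\norm{G(z)}$. The letters $c,C,C_1,\dots$ and the notation $O(\cdot)$ refer to absolute positive constants.

We use the query model of~\cite{tu17}. An experiment starts the plant at rest, applies an input $u=(u_0,\dots,u_{T-1})\in\R^{nT}$ with $\norm{u}_p\le1$, and returns
\begin{align*}
y_t=(g*u)_t+\xi_t\:,\qquad \xi_t\sim N(0,\sigma^2I_d)\:,\qquad 0\le t<T\:.
\end{align*}
The noise is independent across times and experiments, and $\sigma$ is known. A procedure performs at most $m$ experiments and returns a model $\widehat G$. It is \emph{adaptive} if each input sample may depend on a random seed and on all earlier outputs, including those of the current experiment. It is a \emph{fixed design} if the inputs depend on the seed alone. It is \emph{$\eps$-accurate} on a class of plants if $\PP(\norm{\widehat G-G}_\infty\le\eps)\ge2/3$ for every $G$ in the class.

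As in~\cite{tu17}, we measure decay by the size of $G$ on a circle of radius less than one.

\begin{defn}[Plants of order $k$ and memory $\tau$]
Put $\gamma=1-1/\tau$. The class $\cG(k,\tau,M)$ consists of the systems $G(z)=g_0+C_y(zI-A)^{-1}B_u$ with real matrices and at most $k$ states, such that $A$ has spectral radius less than $\gamma$ and $\norm{G(z)}\le M$ for all $\abs z\ge\gamma$.
\end{defn}

Throughout, we assume
\begin{align}\label{eq:standing}
p\in[2,\infty]\:,\qquad k\ge2\:,\qquad\tau\ge4\:,\qquad M\ge32\eps\:.
\end{align}
The largest energy $\norm u_2^2$ of an admissible input is $\cE:=(nT)^{1-2/p}$. Our bounds are stated in terms of
\begin{align*}
\kappa:=\frac{\sigma^2n}{\eps^2\cE}\:,\qquad L_0:=\log\frac{kM}{\eps}\:,\qquad L:=\log\frac{\tau nM}{\eps}\:.
\end{align*}
Thus $\kappa=\sigma^2n/\eps^2$ for $p=2$, and $\kappa=\sigma^2/(T\eps^2)$ for $p=\infty$.

\begin{thm}[Main result, upper bounds]\label{thm:upper}
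Assume \eqref{eq:standing}, and let $T=2r$ for an integer $r\ge C\tau L$. The following procedures exist, are $\eps$-accurate on $\cG(k,\tau,M)$, and return an FIR model of length $T$.
\begin{enumerate}[(a)]
\item For $k\le\tau$, an adaptive procedure with
\[
m\le C(1+\kappa)\left(\tau\sqrt d\,L_0^3+k(n+d)L^9\right).
\]
\item For every $k$, a fixed design with $m\le C(1+\kappa)\,\tau(n+d)L^3$.
\end{enumerate}
\end{thm}

We have not optimized the powers of the logarithms. The lower bounds hold for every experiment length.

\begin{thm}[Main result, lower bounds]\label{thm:lower}
Assume \eqref{eq:standing}, and let $T\ge1$. Suppose a procedure is $\eps$-accurate on the plants in $\cG(k,\tau,M)$ whose transfer matrix has rank at most one at every $z$.
\begin{enumerate}[(a)]
\item If it is adaptive, then $m\ge c\kappa\big(\tau\sqrt d+\min\{k,\tau\}\,n\big)$.
\item If it is a fixed design, then $m\ge c\kappa\,\tau n$.
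\end{enumerate}
\end{thm}

The two theorems agree up to powers of $L$ whenever $d\le n$, $\kappa\ge1$, and $T$ is as in Theorem~\ref{thm:upper}. For $d=n$, $p=2$, and $\sigma\ge\eps$, they give the following minimax costs, in units of $\sigma^2/\eps^2$ and up to logarithmic factors.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc}
Prior knowledge & Fixed design & Adaptive design\\\hline
Memory $\tau$ & $\tau n^2$ & $\tau n^2$\\
Memory $\tau$, rank one & $\tau n^2$ & $\tau n^2$\\
Memory $\tau$, order $k\le\tau$ & $\tau n^2$ & $\tau n^{3/2}+kn^2$
\end{tabular}
\end{center}
If in addition $k$ and $M/\eps$ are bounded and $\tau\ge\sqrt n\,L^9$, then the adaptive cost is $\Theta(\sigma^2\tau n^{3/2}/\eps^2)$, with no logarithmic factor.

For $d=n$, $p=\infty$, $k\le\tau$, and $\sigma^2\ge T\eps^2$, the number of timesteps $mT$ is $\sigma^2(\tau\sqrt n+kn)/\eps^2$ for adaptive designs and $\sigma^2\tau n/\eps^2$ for fixed ones, again up to logarithmic factors.

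\section{Related Work}

\subsection{$\Hinf$ identification and gain estimation}

The model and the question are from~\cite{tu17}, as is the use of sinusoids and Hadamard vectors as inputs. The closest lower bound is due to Tu, Boczar, and Recht~\cite{tu18}. They show that estimating the norm of a SISO filter of length $r$ takes order $\sigma^2r/\eps^2$ adaptive experiments, by averaging over the frequency of a hidden peak. We use the same averaging. Their Kullback--Leibler (KL) calculation bounds each alternative separately, and on our instances it would give $\kappa\tau$. The additional factor $\sqrt d$ comes from mixing over output directions first.

\subsection{Identification of low-order systems}

Least squares with random inputs has been analyzed for MIMO plants by Oymak and Ozay~\cite{oymak19} and Lee~\cite{lee20}. Lee's $\Hinf$ bound has the scaling of Theorem~\ref{thm:upper}(b), which we include only as a baseline. Lee also proves that in the $\mathcal H_2$-norm, without process noise, low order removes the polynomial dependence on memory. Theorem~\ref{thm:lower} shows that this fails for the minimax $\Hinf$ error, even with feedback.

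Sun, Oymak, and Fazel~\cite{sun22} use Hankel nuclear norm regularization to reduce the number of samples at which estimation becomes possible, with error rates comparable to least squares. Honarpisheh and Sznaier~\cite{honarpisheh25} analyze Loewner regularization for SISO frequency data. The inputs in these works are fixed in advance. Adaptive design for linear systems is studied in~\cite{wagenmaker20,chatzikiriakos25}, where the goal is to learn state-space parameters. We know of no earlier result that gives the term $\tau n^{3/2}$ as either an upper or a lower bound.

\subsection{Signal detection and adaptive sensing}

The $\sqrt d$ threshold for detecting a Gaussian mean, and its second moment proof, go back to Ingster; see~\cite{ingster03}. Truncated likelihood ratios were applied to adaptive matrix-vector queries in~\cite{simchowitz18}, and Assouad's method~\cite{yu97} to adaptive sensing in~\cite{arias13}. Our procedure follows the preview-and-refine pattern of Castro, Willett, and Nowak~\cite{castro05}. It stops tests early in the manner of Malloy and Nowak~\cite{malloy14}, and probes matrices with random signs as in Hutchinson~\cite{hutchinson89}.

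\subsection{Rational approximation}

That rational functions of degree $k$ behave like piecewise polynomials with few pieces is a classical theme; see~\cite{petrushev87}. Section~\ref{sec:approx} proves the matrix-valued version that we need.

\section{Identification of Low-Order MIMO Systems}

Section~\ref{sec:measure} turns experiments into frequency response measurements, and Section~\ref{sec:test} uses them to test whether a matrix is large. Section~\ref{sec:design} describes the procedure. Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper}. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}, which can be read independently.

For the upper bounds we work with
\begin{align*}
F(\omega):=\frac1r\sum_{t=r}^{2r-1}\sum_{s=0}^tg_se^{-\ii\omega s}\:,
\end{align*}
the frequency response of a real FIR filter of length $T=2r$. Cauchy's estimate gives $\norm{g_t}\le M\gamma^t$, so
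\begin{align}\label{eq:trunc}
\sup_\omega\norm{F(\omega)-G(e^{\ii\omega})}\le M\tau e^{-r/\tau}\:.
\end{align}

\subsection{Measuring the frequency response}\label{sec:measure}

Let $CN(0,s^2I_d)$ denote the circular complex Gaussian law whose coordinates are independent with $\E\abs{Z_j}^2=s^2$.

\begin{lem}\label{lem:measure}
Let $X=\sum_{j=1}^Nc_jF(\omega_j)$, with known real coefficients satisfying $\sum_j\abs{c_j}\le W$. For any $v\in\{\pm1\}^n$ and $s>0$, a sample of $Xv+Z$ with $Z\sim CN(0,s^2I_d)$ can be generated from at most $2N+8\kappa W^2\eps^2/s^2$ experiments.
\end{lem}
\begin{proof}
Put $a=(nT)^{-1/p}$. The inputs $av\cos(\omega t)$ and $av\sin(\omega t)$ are admissible. If $y^{\mathrm c}$ and $y^{\mathrm s}$ are their outputs, then
\[
\frac1{ra}\sum_{t=r}^{2r-1}e^{-\ii\omega t}(y^{\mathrm c}_t+\ii y^{\mathrm s}_t)
\]
equals $F(\omega)v$ plus circular Gaussian noise of variance $2\sigma^2/(ra^2)=4\kappa\eps^2$ per coordinate. For each $c_j\ne0$, average $\lceil4\kappa\eps^2W\abs{c_j}/s^2\rceil$ such measurements at $\omega_j$, and combine the averages with weights $c_j$. The resulting variance is known and is at most $\sum_j\abs{c_j}s^2/W\le s^2$. Add artificial noise to make it exactly $s^2$. Each measurement takes two experiments, which gives the stated count.
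\end{proof}

\begin{lem}\label{lem:matrix}
For any $\omega$ and any $\eta,t>0$, the matrix $F(\omega)$ can be estimated to operator norm error $\eta$, with probability at least $1-2e^{-t^2/2}$, by a fixed design with at most
\[
4n+16\kappa(\sqrt n+\sqrt d+t)^2\eps^2/\eta^2
\]
experiments.
\end{lem}
\begin{proof}
Let $n'\in[n,2n)$ be a power of two. The first $n$ rows of a Hadamard matrix of order $n'$ have columns $v_1,\dots,v_{n'}\in\{\pm1\}^n$ with $\sum_jv_jv_j^\T=n'I_n$. Use Lemma~\ref{lem:measure} to obtain samples $Y_j$ of $F(\omega)v_j$ with noise variance $n's^2$, at a total cost of at most $4n+8\kappa\eps^2/s^2$.

The error of the estimate $\frac1{n'}\sum_jY_jv_j^\T$ has independent $CN(0,s^2)$ entries. A $d\times n$ matrix of independent standard real Gaussians has norm greater than $\sqrt n+\sqrt d+t$ with probability at most $e^{-t^2/2}$~\cite[Theorem II.13]{davidson01}. Apply this to the real and imaginary parts, with $s=\eta/(\sqrt2(\sqrt n+\sqrt d+t))$.
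\end{proof}

\subsection{A sequential test for large matrices}\label{sec:test}

Estimating a matrix costs a factor $n+d$. Testing whether it is large costs only $\sqrt d$, provided that smallness is measured in the Frobenius norm.

Fix $X$ as in Lemma~\ref{lem:measure} and a threshold $\theta>0$. A \emph{trial} draws $v$ uniformly from $\{\pm1\}^n$ and samples $Y=Xv+Z$ with $s^2=\theta^2/(1000\sqrt d)$. The trial \emph{fires} if
\[
S:=\norm Y_2^2-ds^2>\theta^2/4\:.
\]
Given integers $1\le N_-\le N_+$, the test runs independent trials. It stops and \emph{clears} $X$ at the first $j\in[N_-,N_+]$ for which at most $0.05j$ of the first $j$ trials have fired. If there is no such $j$, it stops after $N_+$ trials and \emph{flags} $X$.

\begin{lem}\label{lem:test}
Let $c_0=0.0018$.
\begin{enumerate}[(a)]
\item If $\norm X\ge\theta$, then $X$ is cleared with probability at most $600e^{-c_0N_-}$.
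\item If $\norm X_F\le\theta/10$, then $X$ is flagged with probability at most $e^{-c_0N_+}$, and the expected number of trials is at most $N_-+600$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $\mu=\norm{Xv}_2^2=v^\T Qv$, where $Q=\operatorname{Re}(X^*X)\succcurlyeq0$. Then $\E\mu=\operatorname{Tr}Q=\norm X_F^2$ and $\operatorname{Var}\mu\le2\norm Q_F^2\le2(\E\mu)^2$. Given $v$, the statistic $S$ has mean $\mu$ and variance
\[
ds^4+2s^2\mu\le10^{-6}\theta^4+0.002\,\theta^2\mu\:.
\]

In case (a), the Paley--Zygmund inequality gives $\PP(\mu\ge\theta^2/2)\ge1/12$. Given such a $v$, Chebyshev's inequality bounds the probability of $\abs{S-\mu}\ge\mu/2$ by $0.017$. So a trial fires with probability at least $0.08$. In case (b),
\[
\E S^2\le(3\cdot10^{-4}+10^{-6}+2\cdot10^{-5})\,\theta^4\:,
\]
so a trial fires with probability at most $0.02$.

In both cases, Hoeffding's inequality shows that the firing fraction after $j$ trials is on the wrong side of $0.05$ with probability at most $e^{-c_0j}$. Summing over $j\ge N_-$ and using $(1-e^{-c_0})^{-1}\le600$ proves (a) and the bound on the expected number of trials. Taking $j=N_+$ proves the rest of (b).
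\end{proof}

\subsection{Experiment design}\label{sec:design}

We divide the frequency axis dyadically. Let $H$ be the least integer with $2\pi2^{1-H}\le1/\tau$, so that $2^H\le26\tau$. For $1\le h\le H$, the intervals of \emph{height} $h$ are the $2^{H-h}$ equal subintervals of $[0,2\pi]$. Each interval of height $h\ge2$ has two children of height $h-1$. Set
\begin{align}\label{eq:params}
q=\lceil C_1L_0\rceil\:,\qquad\Lambda=1+\log q\:,\qquad\theta_h=\frac{\eps}{16\Lambda h^2}\:,\qquad N_h=\lceil C_2(h+L_0)\rceil\:.
\end{align}
The constant $C_1$ is fixed first, and then $C_2$ and the constant in $r\ge C\tau L$ are taken large enough.

Let $\Pi_If$ be the polynomial in $\omega$ of degree less than $q$ that interpolates $f$ at the $q$ Chebyshev nodes of $I$. The absolute values of the Lagrange basis polynomials for these nodes sum to at most $1+\frac2\pi\log q\le\Lambda$ on $I$~\cite[Theorem 1.2]{rivlin90}. Hence, on $I$, a matrix polynomial of degree less than $q$ is bounded by $\Lambda$ times its largest norm at the nodes.

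Low order enters through the following deterministic fact, proved in Section~\ref{sec:approx}.

\begin{lem}\label{lem:structure}
Let $G\in\cG(k,\tau,M)$ with $k\le\tau$, and let $r\ge C\tau L$. The intervals can be labeled regular or irregular so that:
\begin{enumerate}[(a)]
\item every interval of height $1$ is regular, and at most $150kh$ intervals of height $h$ are irregular;
\item if $I$ is regular of height $h$, then $\norm{F(\omega)-\Pi_IF(\omega)}_F\le\theta_h/10$ for all $\omega\in I$.
\end{enumerate}
If $L_0$ is replaced by $L$ in \eqref{eq:params}, the same holds for every $k$.
\end{lem}

The procedure does not know the labels. For an interval $I$ of height $h\ge2$, define its $2q$ \emph{residuals} to be the matrices $F(x)-\Pi_IF(x)$, where $x$ runs over the nodes of the two children of $I$. Each residual has the form in Lemma~\ref{lem:measure}, with $N=q+1$ and $W=2\Lambda$. The procedure has four steps.
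\begin{enumerate}
\item \textbf{Search.} Test every residual of every interval of height $h\ge2$, with threshold $\theta_h$ and $(N_-,N_+)=(N_h,N_H)$. Flag an interval if any of its residuals is flagged.
\item \textbf{Partition.} Starting from $[0,2\pi]$, split an interval whenever it or one of its descendants is flagged. Call the resulting partition $\cJ$.
\item \textbf{Estimate.} At each node of each $J\in\cJ$, apply Lemma~\ref{lem:matrix} with $\eta=\eps/(8\Lambda)$ and $t^2=2\log(10q2^H)$. Interpolate on each $J$ to get a piecewise polynomial $\widehat F$.
\item \textbf{Fit.} Return a real FIR filter $\widehat G$ of length $T$ that minimizes the convex objective $\sup_\omega\norm{\widehat G(e^{\ii\omega})-\widehat F(\omega)}$.
\end{enumerate}
Every experiment is an open-loop sinusoid, and adaptation happens only between experiments.

\subsection{Proof of the upper bounds}\label{sec:upper}

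We start with Theorem~\ref{thm:upper}(a). Here $L_0\le L$, and $H$, $q$, and $N_H$ are all $O(L)$.

\paragraph{Accuracy.}
Call a residual at height $h$ \emph{large} if its norm is at least $\theta_h$. By Lemma~\ref{lem:structure}, only irregular intervals have large residuals. By Lemma~\ref{lem:test}(a), the probability that some large residual is cleared is at most
\begin{align}\label{eq:miss}
\sum_{h\ge2}150kh\cdot2q\cdot600e^{-c_0C_2(h+L_0)}\le\frac1{10}\:,
\end{align}
for large $C_2$, since $k\le e^{L_0}$ and $q=O(L_0)$. Suppose that no large residual is cleared.

Fix $J\in\cJ$ of height $h$ and $\omega\in J$. Let $I_1\subset\dots\subset I_h=J$ be a chain of intervals containing $\omega$, with $I_j$ of height $j$. None of them is flagged, so none has a large residual. For $j\ge2$, the values of the polynomial $\Pi_{I_{j-1}}F-\Pi_{I_j}F$ at the nodes of $I_{j-1}$ are residuals of $I_j$. Its norm at $\omega$ is therefore at most $\Lambda\theta_j$. Since $I_1$ is regular,
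\[
\norm{F(\omega)-\Pi_JF(\omega)}\le\frac{\theta_1}{10}+\sum_{j=2}^h\Lambda\theta_j\le\frac\eps8\:.
\]

Step 3 uses fresh experiments at no more than $q2^{H-1}$ nodes. With probability at least $9/10$, all of its estimates have error at most $\eps/(8\Lambda)$, and then $\widehat F$ is uniformly within $\eps/4$ of $F$. The filter with response $F$ is a candidate in Step 4, so $\widehat G$ is within $\eps/2$ of it. Finally, \eqref{eq:trunc} gives $\norm{\widehat G-G}_\infty\le\eps$.

\paragraph{Cost.}
By Lemma~\ref{lem:measure} and $\Lambda^4=O(L_0)$, one trial at height $h$ takes
\[
O(q+\kappa\Lambda^4h^4\sqrt d)=O\big((1+\kappa)\sqrt d\,L_0h^4\big)
\]
experiments. By Lemma~\ref{lem:test}(b), the expected cost of the tests on regular intervals is at most
\[
\sum_{h=2}^H2^{H-h}\cdot2q\cdot(N_h+600)\cdot O\big((1+\kappa)\sqrt d\,L_0h^4\big)=O\big((1+\kappa)\tau\sqrt d\,L_0^3\big)\:.
\]
There are $O(kL^2)$ irregular intervals. Each has $2q$ tests of at most $N_H$ trials, so together they cost $O((1+\kappa)k\sqrt d\,L^9)$.

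The expected number of flagged regular intervals is at most $2^H\cdot2q\,e^{-c_0N_H}\le1$. Each flagged interval causes at most $H$ splits, so $\E\abs\cJ=O(kL^3)$. Step 3 costs
\begin{align}\label{eq:step3}
q\abs\cJ\cdot O\big(n+\kappa\Lambda^2(n+d+L)\big)=O\big((1+\kappa)(n+d)L^3\abs\cJ\big)\:.
\end{align}
The expected total therefore obeys the bound in Theorem~\ref{thm:upper}(a). Stop and return zero if the number of experiments would exceed ten times this bound on the expectation. By Markov's inequality, this adds at most $1/10$ to the failure probability, for a total of at most $3/10$.

For Theorem~\ref{thm:upper}(b), replace $L_0$ by $L$, omit Steps 1 and 2, and let $\cJ$ consist of the $O(\tau)$ intervals of height $1$. All of them are regular, so the accuracy argument applies, and \eqref{eq:step3} gives the cost. \qed

\subsection{Proof of the lower bounds}\label{sec:lower}

We write $u^{(i)}$ for the scalar sequence applied to input channel $i$, and $\sum_u$ for a sum over the inputs of all $m$ experiments. Put $\rho=1-2/\tau$. The basic hard instance is the resonator with impulse response $\phi_\omega(t)=(1-\rho)\rho^t\cos(\omega t)$ and transfer function
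\[
R_\omega(z)=\frac{1-\rho}2\left(\frac1{1-\rho e^{\ii\omega}z^{-1}}+\frac1{1-\rho e^{-\ii\omega}z^{-1}}\right).
\]
It has a real two-state realization with spectral radius $\rho<\gamma$.

\begin{lem}\label{lem:resonator}
We have $\abs{R_\omega(z)}\le2$ for $\abs z\ge\gamma$, and $\abs{R_\omega(e^{\ii\omega})}\ge1/2$. For every finite real sequence $x$,
\begin{align}\label{eq:average}
\frac1{2\pi}\int_0^{2\pi}\norm{\phi_\omega*x}_2^2\,d\omega\le\frac2\tau\norm x_2^2\:.
\end{align}
\end{lem}
\begin{proof}
For $\abs z\ge\gamma$ we have $\abs{R_\omega(z)}\le(1-\rho)/(1-\rho/\gamma)=2\gamma$. At $z=e^{\ii\omega}$, the first term contributes $1/2$ and the second has positive real part. Next, $(\phi_\omega*x)_t$ is the real part of $(1-\rho)\sum_s\rho^se^{\ii\omega s}x_{t-s}$. Its mean square over $\omega$ is thus at most $(1-\rho)^2\sum_s\rho^{2s}x_{t-s}^2$. Summing over $t$ gives $\frac{1-\rho}{1+\rho}\norm x_2^2\le\frac2\tau\norm x_2^2$.
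\end{proof}

\subsubsection{The cost of finding a resonance}

The next lemma shows that the $\sqrt d$ detection threshold persists when the signal amplitudes are chosen by feedback.

\begin{lem}\label{lem:detect}
Suppose we observe a random seed and then vectors $w_1,\dots,w_N\in\R^d$. Let $x_t$ be a real function of the seed and $w_1,\dots,w_{t-1}$, and put $V=\sum_{t=1}^Nx_t^2$. For $a\in\R^d$, let $\PP_a$ be the law under which $w_t\sim N(x_ta,I_d)$ given the past. Let $\overline\PP$ be the average of $\PP_a$ over $a\in\{\pm d^{-1/2}\}^d$. Then every event $\mathcal A$ satisfies
\[
\overline\PP(\mathcal A)\ge\PP_0(\mathcal A)-\frac15-\frac{2\,\E_0V}{\sqrt d}\:.
\]
\end{lem}
\begin{proof}
Put $\nu=\sqrt d/2$. We modify the amplitudes so that their total energy is exactly $\nu$. For $t\le N$, let $\tilde x_t=x_t$ if $\sum_{s\le t}x_s^2\le\nu$, and let $\tilde x_t=0$ otherwise. Append an independent standard Gaussian vector $w_{N+1}$, and set $\tilde x_{N+1}=(\nu-\sum_{t\le N}\tilde x_t^2)^{1/2}$. Define
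\[
S=\sum_{t=1}^{N+1}\tilde x_tw_t\:,\qquad Z=2^{-d}\sum_{a\in\{\pm d^{-1/2}\}^d}e^{\langle a,S\rangle-\nu/2}\:.
\]
Each $\tilde x_t$ is determined before $w_t$ is drawn, and $\sum_t\tilde x_t^2=\nu$. Successive conditioning therefore gives $\E_0e^{\langle b,S\rangle}=e^{\nu\norm b_2^2/2}$ for all $b\in\R^d$. It follows that $\E_0Z=1$ and
\[
\E_0Z^2=4^{-d}\sum_{a,a'}e^{\nu\langle a,a'\rangle}=\cosh(\nu/d)^d\le e^{\nu^2/(2d)}=e^{1/8}\:.
\]
Hence $\E_0(1-Z)_+=\frac12\E_0\abs{Z-1}\le\frac12(e^{1/8}-1)^{1/2}<1/5$.

On the event $\{V\le\nu\}$ we have $\tilde x_t=x_t$ for all $t\le N$. On that event, integrating $Z$ over $w_{N+1}$ gives exactly the likelihood ratio $d\overline\PP/d\PP_0$. Therefore
\[
\overline\PP(\mathcal A)\ge\E_0\big[Z\,\mathbf 1_{\mathcal A\cap\{V\le\nu\}}\big]\ge\PP_0(\mathcal A)-\PP_0(V>\nu)-\frac15\:,
\]
and Markov's inequality completes the proof.
\end{proof}

\begin{prop}\label{prop:search}
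Suppose an adaptive test accepts with probability at least $2/3$ when $G=0$, and with probability at most $1/3$ for each of the plants
\begin{align}\label{eq:hidden}
G(z)=8\eps R_\omega(z)\,ae_i^\T\:,\qquad\omega\in[0,2\pi]\:,\quad 1\le i\le n\:,\quad a\in\{\pm d^{-1/2}\}^d\:.
\end{align}
Then $m\ge\kappa\tau\sqrt d/1920$.
\end{prop}
\begin{proof}
Fix $(\omega,i)$, and list the normalized outputs $y_t/\sigma$ of all experiments in order. Lemma~\ref{lem:detect} applies with amplitudes $(8\eps/\sigma)(\phi_\omega*u^{(i)})_t$, where $u$ is the current input. Let $V_{\omega,i}$ be the sum of their squares. Taking $\mathcal A$ to be the event of acceptance gives
\[
\E_0V_{\omega,i}\ge\left(\frac13-\frac15\right)\frac{\sqrt d}2=\frac{\sqrt d}{15}\:.
\]
The law $\PP_0$ does not depend on $(\omega,i)$. For every realization of the inputs, \eqref{eq:average} gives
\[
\frac1n\sum_{i=1}^n\frac1{2\pi}\int_0^{2\pi}V_{\omega,i}\,d\omega\le\frac{64\eps^2}{\sigma^2n}\cdot\frac2\tau\cdot m\cE=\frac{128m}{\kappa\tau}\:.
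\]
Take expectations under $\PP_0$ and compare the two bounds.
\end{proof}

\subsubsection{The cost of learning input directions}

\begin{lem}\label{lem:assouad}
Let $\Psi_1,\dots,\Psi_K$ be stable scalar filters with real impulse responses $\psi_j$. Let $z_1,\dots,z_K$ be points of the unit circle with $\abs{\Psi_j(z_j)}\ge1/2$ and $\Psi_l(z_j)=0$ for $l\ne j$. For $b=(b_1,\dots,b_K)$ with $b_j\in\{\pm1\}^n$, put
\[
G_b(z)=\frac{8\eps}{\sqrt n}\,e_1\sum_{j=1}^K\Psi_j(z)b_j^\T\:.
\]
Suppose a procedure is $\eps$-accurate on these plants, and that under each of them
\begin{align}\label{eq:alpha}
\E_b\sum_u\sum_{j=1}^K\sum_{i=1}^n\norm{\psi_j*u^{(i)}}_2^2\le\alpha m\cE\:.
\end{align}
Then $m\ge\kappa Kn/(1024\alpha)$.
\end{lem}
\begin{proof}
Estimate $b_{ji}$ by the sign of $\operatorname{Re}(\widehat G_{1i}(z_j)/\Psi_j(z_j))$. A wrong sign contributes at least $16\eps^2/n$ to the squared norm of the first row of $\widehat G(z_j)-G_b(z_j)$. When the procedure succeeds, at most $1/16$ of the signs are therefore wrong. The expected fraction of wrong signs is at most $\frac13+\frac23\cdot\frac1{16}=\frac38$.

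Let $b$, $j$, and $i$ be uniform, and let $b'$ be $b$ with the sign $b_{ji}$ reversed. The expected fraction of wrong signs is at least $\frac12(1-\E\,\mathrm{TV}(\PP_b,\PP_{b'}))$, so the mean total variation distance is at least $1/4$. By the Pinsker and Jensen inequalities, the mean KL divergence is at least $1/8$.

On the other hand, the chain rule, which is valid for adaptive inputs, gives
\[
D_{KL}(\PP_b,\PP_{b'})\le\frac1{2\sigma^2}\cdot\frac{(16\eps)^2}n\,\E_b\sum_u\norm{\psi_j*u^{(i)}}_2^2\:.
\]
By \eqref{eq:alpha}, the mean of the right side is at most $128\alpha m/(\kappa Kn)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:resonator}, the plants \eqref{eq:hidden} belong to $\cG(2,\tau,16\eps)$, have rank at most one, and have norm at least $4\eps$. Given an $\eps$-accurate procedure, accept when $\norm{\widehat G}_\infty\le\eps$. Proposition~\ref{prop:search} then gives
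\begin{align}\label{eq:first}
m\ge\kappa\tau\sqrt d/1920\:.
\end{align}

For the second term in (a), let $N=\lfloor\min\{k,\tau\}/2\rfloor+1$, and define the Fej\'er filters
\[
\Phi_j(z)=\left(\frac1N\sum_{t=0}^{N-1}e^{2\pi\ii jt/N}z^{-t}\right)^2,\qquad j\in\mathbb Z/N\mathbb Z\:.
\]
The value $\Phi_j(e^{2\pi\ii l/N})$ is $1$ for $l=j$ and $0$ otherwise. Parseval's identity gives $\sum_j\abs{\Phi_j(z)}=1$ for $\abs z=1$. Sum the $\Phi_j$ over each of the distinct sets $\{j,-j\}$. This produces $K\ge N/2\ge\min\{k,\tau\}/4$ real filters $\Psi_j$ that satisfy the interpolation conditions of Lemma~\ref{lem:assouad}.

Since $\sum_j\abs{\Psi_j}\le1$ on the unit circle, \eqref{eq:alpha} holds with $\alpha=1$, and $\norm{G_b}_\infty\le8\eps$. Each $G_b$ has a single nonzero row and is a polynomial in $z^{-1}$ of degree at most $2N-2\le\min\{k,\tau\}$. It therefore has a shift register realization with at most $k$ states and nilpotent $A$. By the maximum principle, applied to $G_b$ outside the unit disc and to $z^{2N-2}G_b(z)$ inside it,
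\[
\norm{G_b(z)}\le8\eps\gamma^{-\tau}\le32\eps\qquad\text{for }\abs z\ge\gamma\:.
\]
So $G_b\in\cG(k,\tau,M)$, and Lemma~\ref{lem:assouad} gives $m\ge\kappa\min\{k,\tau\}n/4096$. Together with \eqref{eq:first}, this proves (a).

For (b), the law of the inputs does not depend on the plant. By \eqref{eq:average}, there is an $\omega$ for which \eqref{eq:alpha} holds with $K=1$, $\Psi_1=R_\omega$, and $\alpha=2/\tau$. The corresponding plants $G_b$ have rank at most one and lie in $\cG(2,\tau,16\eps)$. Lemma~\ref{lem:assouad}, with $z_1=e^{\ii\omega}$, gives $m\ge\kappa\tau n/2048$.
\end{proof}

\section{Local Approximation Error Analysis for Low-Order Systems}\label{sec:approx}

It remains to prove Lemma~\ref{lem:structure}. Put $f(\zeta)=G(e^{\ii\zeta})$. Call an interval $I$ of height $h$, with midpoint $\omega_I$ and length $\abs I$, \emph{regular} if $f$ is analytic and satisfies $\norm f\le3M$ on the closed complex disc $\abs{\zeta-\omega_I}\le h\abs I$.

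It is not enough for this disc to avoid the poles, because many moderately distant poles can together make $f$ large. We control their joint effect with a Blaschke product.

\begin{proof}[Proof of Lemma~\ref{lem:structure}(a)]
At height $1$ the disc has radius at most $1/\tau$. On it, $\abs{e^{\ii\zeta}}\ge e^{-1/\tau}>\gamma$, so the interval is regular.

Now fix $h$ and put $w=h\abs I$. If $w>1/2$, there are fewer than $4\pi h$ intervals of height $h$ in total. So assume $w\le1/2$. With $z_I=e^{\ii\omega_I}$, the map $\zeta\mapsto e^{\ii\zeta}$ sends the disc into
\[
U_I=\{z:\abs{z-z_I}\le2w\}\:.
\]
Let $\lambda_j$ be the eigenvalues of $A$, with multiplicity, and define
\[
\beta(z)=\sum_j\frac{1-\abs{\lambda_j}^2}{\abs{z-\lambda_j}^2}\:,\qquad\mathcal B(z)=\prod_j\frac{z-\lambda_j}{1-\overline{\lambda_j}z}\:.
\]
On the unit circle $\beta$ is a sum of Poisson kernels, so $\int_0^{2\pi}\beta(e^{\ii\omega})\,d\omega\le2\pi k$.

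We discard two kinds of intervals. The first kind has $\abs{z_I-\lambda_j}<4w$ for some $j$. Two midpoints with this property for the same $j$ are at angular distance less than $4\pi w=4\pi h\abs I$, so there are at most $k(8\pi h+1)\le27kh$ such intervals. The second kind has $\int_I\beta(e^{\ii\omega})\,d\omega>1/(18h)$, and there are at most $36\pi kh\le114kh$ of these. It suffices to show that every remaining interval is regular.

For a remaining $I$ and $z\in U_I$, each ratio $\abs{z-\lambda_j}/\abs{z_I-\lambda_j}$ lies in $[1/2,3/2]$. Thus $G$ has no pole in $U_I$, and $\beta$ varies by a factor of at most $9$ there. In particular,
\[
w\beta(z)\le9h\int_I\beta(e^{\ii\omega})\,d\omega\le\frac12\qquad\text{for }z\in U_I\:.
\]
If $\abs z\ge1$, then $\norm{G(z)}\le M$ by assumption. If $z\in U_I$ and $\abs z<1$, then $1-\abs z^2\le4w$, and
\[
\abs{\mathcal B(z)}^{-2}=\prod_j\left(1+\frac{(1-\abs z^2)(1-\abs{\lambda_j}^2)}{\abs{z-\lambda_j}^2}\right)\le e^{4w\beta(z)}\le e^2\:.
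\]
Since $\det(zI-A)G(z)$ is a polynomial, $\mathcal BG$ is analytic on the closed unit disc. Its norm is at most $M$ on the circle, and hence inside it. So $\norm{G(z)}\le eM\le3M$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}(b)]
Let $I$ be regular of height $h$. By Cauchy's estimate, the Taylor polynomial of $f$ at $\omega_I$ of degree $q-1$ has error at most $3M\sum_{j\ge q}(2h)^{-j}\le6M(2h)^{-q}$ on $I$. Since $\Pi_I$ reproduces this polynomial,
\[
\norm{f(\omega)-\Pi_If(\omega)}\le12\Lambda M(2h)^{-q}\qquad\text{for }\omega\in I\:.
\]
The matrix on the left is a linear combination of values of $G$ whose coefficients sum to zero. It therefore has the form $C_yQB_u$ for some matrix $Q$, and its rank is at most $\min\{k,n\}$. Using \eqref{eq:trunc} for the difference $F-f$, and $q\ge2$, we obtain
\[
\norm{F(\omega)-\Pi_IF(\omega)}_F\le\frac{12\Lambda M\sqrt{\min\{k,n\}}}{2^qh^2}+2\Lambda\sqrt n\,M\tau e^{-r/\tau}\:.
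\]
Each term is at most $\theta_h/20$ provided that
\[
\frac{2^q}{\Lambda^2}\ge3840\sqrt{\min\{k,n\}}\,\frac M\eps\qquad\text{and}\qquad e^{r/\tau}\ge640\Lambda^2H^2\sqrt n\,\tau\,\frac M\eps\:.
\]
The first condition holds for large $C_1$, whether $q=\lceil C_1L_0\rceil$ or $q=\lceil C_1L\rceil$. The second holds for $r\ge C\tau L$, because $\Lambda$ and $H$ are $O(L)$.
\end{proof}

\section{Error Certificates for Robust Control}

The synthesis step of~\cite{tu17} needs an FIR model and a trustworthy bound on its error. It is preferable that this bound not rest on a guess of the plant order. At a logarithmic price, the order can be made to affect only the number of experiments.

\begin{cor}\label{cor:unknown}
Under the assumptions of Theorem~\ref{thm:upper}, there is a procedure with a random stopping time that does not use $k$ and has the following property. For every $k\ge2$ and $G\in\cG(k,\tau,M)$, it achieves $\norm{\widehat G-G}_\infty\le\eps$ with probability at least $4/5$, and its expected number of experiments is at most $C(1+\kappa)(\tau\sqrt d\,L^3+k(n+d)L^9)$.
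\end{cor}
\begin{proof}
Replace $L_0$ by $L$ in \eqref{eq:params}, and impose no limit on the number of experiments. Lemma~\ref{lem:structure} holds for every $k$. In place of \eqref{eq:miss}, take a union bound over all residuals, which gives $2q2^H\cdot600e^{-c_0C_2L}\le1/10$. The rest of Section~\ref{sec:upper} is unchanged.
\end{proof}

In the other direction, the search cost must be paid even by someone who already has the exact model and only wants to validate it.

\begin{cor}
Assume \eqref{eq:standing}, and let $G_0$ be a known stable system. Suppose an adaptive test accepts with probability at least $2/3$ when $G=G_0$. Suppose it rejects with probability at least $2/3$ whenever $G-G_0\in\cG(2,\tau,16\eps)$ and $\norm{G-G_0}_\infty\ge4\eps$. Then $m\ge\kappa\tau\sqrt d/1920$.
\end{cor}
\begin{proof}
The response of $G_0$ to the chosen inputs is known, so experiments on $G$ are equivalent to experiments on $G-G_0$. Apply Proposition~\ref{prop:search}.
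\end{proof}

\section{Conclusion}

For square plants, unit-energy inputs, and $\sigma\ge\eps$, we have determined up to logarithmic factors what low order and low rank contribute to coarse-grained identification. Rank alone does not change the minimax cost. Low order, combined with adaptive inputs, replaces $\tau n^2$ by $\tau n^{3/2}+kn^2$. The first term pays for locating the resonances and the second for measuring them. Three regimes remain open.

\paragraph{Tall Systems.}
When $d$ is much larger than $n$, the second terms of our adaptive bounds, $k(n+d)$ and $kn$, do not match. The search term $\tau\sqrt d$ still does.

\paragraph{Other Input Constraints.}
The constraints $p\in[1,2]$ are equivalent in~\cite{tu17}, but they are not equivalent here. For $p=1$, Young's inequality gives $\sum_i\norm{\phi_\omega*u^{(i)}}_2^2\le\norm{\phi_\omega}_2^2\le2/\tau$ for every admissible input. The proof of Lemma~\ref{lem:assouad}, with $\cE=1$, then shows that even adaptive procedures need order $\sigma^2\tau n^2/\eps^2$ experiments. We have not determined the cost for $1<p<2$.

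\paragraph{High Signal-to-Noise Ratio.}
Our procedure probes one frequency per experiment, which is why $1+\kappa$ appears in place of $\kappa$ in Theorem~\ref{thm:upper}. For $\kappa\ll1$, it may be possible to do better with inputs that carry several frequencies at once.

\end{document}
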